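# Online Logistic Prediction with Bounded Memory: A Tight Trade-off via Margin and Variance Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**—A second-order online learner replaces the data stream by a small summary. A second-order active learner also uses the margin and variance of each instance to decide whether it deserves an update. This paper determines how much accuracy is lost by keeping only a summary. Consider the logistic loss over $T$ rounds in dimension $d$, against linear predictors of norm at most $B$. For $B\ge dT^{\Omega(1)}$ and $\mathrm{poly}(d,\ln B)\le S\le T$, we prove that the minimax expected regret with $S$ bits of memory is
$$\Theta\!\left(d\,\ln B\cdot\frac{\ln T}{\ln S}\right).$$
Thus no learner that stores only a mean vector and a covariance matrix, to logarithmic precision, attains the optimal rate $O(d\ln(BT))$ at all horizons. The upper bound comes from a new algorithm, Log-concave Online Active Learning (LOAL). Apart from a total cost polynomial in $d$ and $\ln(BT)$, LOAL has regret $O(d\ln(BT)\ln T)$ in time nearly linear in the number of nonzero features. With an extra factor $T^{\varepsilon}$ in time and memory, it attains the optimal rate. We also derive a mistake bound under selective sampling and a tight memory trade-off for cost-sensitive classification.

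**Index Terms**—Online Learning, Active Learning, Logistic Regression, Memory Lower Bounds.

## 1 Introduction

In online binary classification, a learner receives an instance $\mathbf x_t$, outputs a score $z_t$, and may then see the label $y_t\in\{-1,+1\}$. The appeal of this protocol is that the learner need not store the stream or train on it again.

The Second-order Online Active Learning algorithm (SOAL) of Hao et al. [1] pursues this economy in two ways. It summarizes the past by a Gaussian distribution over weight vectors, and it tends to discard instances whose margin is large relative to their variance. Hao et al. observe that discarding instances saves time as well as labels. On their highest-dimensional task the covariance matrix is too large to use, and they keep only its diagonal. These observations raise a question that their mistake bound does not address: *how much of the stream must a learner keep, and how much work must it do per instance, to predict as well as a learner that keeps everything?*

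The question is sharpest for the logistic loss. The Bayesian predictor has regret $O(d\ln(BT))$ [4], [5], but it stores the whole stream and spends time polynomial in $T$ on each round. Second-order methods use about $d^2$ time and memory, but their regret bounds are exponential [2] or linear [6], [7] in $B$. This is a serious loss, because $B$ plays the role of an inverse margin. These works leave open whether the optimal rate is possible at the cost of a second-order method.

We show that it is impossible in that amount of memory, and that on long streams it is possible in almost linear time. Our algorithm replaces the Gaussian by a log-concave distribution, accesses it through a small committee of samples, and revises it rarely. Each revision is paid for by a gain over the comparator. After many revisions, the accumulated gain pays for a restart with a smaller learning rate. The number of revisions is therefore small on every sequence.

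The main contributions are as follows:

- We give an algorithm with regret $O(d\ln(BT)\min\{B,\ln T/\ln N\})$, where the parameter $N$ controls time and memory. For constant $N$, its amortized time on long streams is that of a first-order method, up to logarithmic factors.
- We prove a matching memory lower bound for polynomially large $B$. It holds for all randomized learners with unlimited computation, already on separable and class-imbalanced streams in dimension three.
- We obtain a mistake bound for a SOAL-type query rule that is logarithmic in the comparator norm, and a tight trade-off between memory and weighted misclassification cost.

## 2 Related Work

This work draws on three areas: (i) online learning, (ii) active learning and subsampling, and (iii) memory-bounded learning.

### 2.1 Online Learning

Online Newton Step (ONS) [2] has logistic regret $O(de^B\ln T)$. Learners that commit to a bounded weight vector before seeing the instance cannot reduce this to $\mathrm{poly}(B)\ln T$ [3]. Bayesian mixtures attain $O(d\ln(BT))$ [4], [5], and the dependence $d\ln B$ is necessary [5]. AIOLI [6] attains $O(dB\ln(BT))$ in about $d^2$ time per round, and FOLKLORE [7] extends this to several classes.

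Second-order methods have been accelerated by sketching under spectral assumptions [8] and by deferring projections [9]. Approximate least-squares solutions can be maintained in input-sparsity time [10]. We know of no earlier logistic learner whose regret is polylogarithmic in both $B$ and $T$ and whose amortized time is nearly linear.

### 2.2 Active Learning and Subsampling

Randomized margin-based queries were analyzed in [11], and SOAL [1] corrects the margin by the variance. The use of posterior samples to test an instance comes from Query by Committee [12]. Sampling curvature according to variance is the idea behind online row sampling [13] and sketched kernel Newton methods [14].

We also use three familiar devices: retaining surprising examples [15], shrinking a score according to its variance [16], and subsampling only the remainder of a Taylor expansion [17]. The new step is to bound the number of retained examples on arbitrary sequences, although logistic curvature can vanish and reappear as the posterior moves.

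### 2.3 Memory-bounded Learning

Memory lower bounds for convex optimization concern the range between $d$ and about $d^2$ bits [19], [20], [21]. Ours concerns memory that grows with the horizon. Its closest predecessor is the streaming lower bound of Munteanu et al. [18], which hides a bit string in points on a circle to rule out small summaries of the logistic objective. We nest a gadget of this kind at many scales, and delay its informative example by a random time, to obtain a bound on regret. In contrast, optimal regret with memory independent of $T$ has recently been reported for portfolio selection [22].

## 3 Log-concave Online Active Learning (LOAL)

### 3.1 Problem Formulation

The sequence $(\mathbf x_1,y_1),\dots,(\mathbf x_T,y_T)$ is arbitrary but fixed in advance, with $\|\mathbf x_t\|\le1$. Write
$$\sigma(z)=\frac1{1+e^{-z}},\qquad \ell(z,y)=-\ln\sigma(yz),\qquad W=\{\mathbf u\in\mathbb R^d:\|\mathbf u\|\le B\}.$$
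The regret is $\sum_t\ell(z_t,y_t)-\min_{\mathbf u\in W}\sum_t\ell(\mathbf u^\top\mathbf x_t,y_t)$. We assume $B\ge2$ and $d\le T$, and put $L=\ln(BT)$. The variable $Z_t\in\{0,1\}$ indicates whether $y_t$ is queried.

An *$S$-bit learner* carries a state in $\{0,1\}^S$ from one round to the next. It knows $t$, has unlimited computation, and may freely reread a random tape that is independent of the data. Running times, when stated, count operations on real numbers, including $\exp$ and $\ln$.

### 3.2 LOAL Algorithm

The algorithm has an integer parameter $4\le N\le T$. Its constants, which are not optimized, are
$$\tau=10^{-8},\quad \gamma=10^{-12},\quad \beta=\frac{\tau^2}{2N},\quad K=\Big\lceil\frac{8dL}\beta\Big\rceil,$$
$$\eta_0=\min\Big\{\gamma^2,\ \max\Big\{\frac{\ln N}{8\ln T},\frac\tau{2B}\Big\}\Big\}.$$

LOAL maintains a learning rate $\eta$, a convex function $F$, and a vector $\Delta$ of gradients not yet added to $F$. Let $\nu$ be the distribution on $W$ with density proportional to $e^{-\eta F}$. A *draw* produces three independent objects:

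- the average $\boldsymbol\mu$ of $\lceil C_0dN^2L^5\rceil$ independent samples from $\nu$;
- two committees $\mathcal C$ and $\mathcal C'$, each of $n=\lceil C_0NL^5\rceil$ independent samples from $\nu$.

Here $C_0$ is a large absolute constant. A committee defines
$$\langle\mathbf a,\mathbf b\rangle_{\mathcal C}=\frac1n\sum_{\mathbf w\in\mathcal C}\big((\mathbf w-\boldsymbol\mu)^\top\mathbf a\big)\big((\mathbf w-\boldsymbol\mu)^\top\mathbf b\big),\qquad |\mathbf a|_{\mathcal C}=\sqrt{\langle\mathbf a,\mathbf a\rangle_{\mathcal C}}.$$

#### 3.2.1 How to Predict

Compute the margin $p_t=\boldsymbol\mu^\top\mathbf x_t$ and its estimated standard deviation $s_t=|\mathbf x_t|_{\mathcal C}$. The round is *narrow* if $\eta s_t\le\tau$, and *wide* otherwise.

In a narrow round, predict
$$z_t=p_t-66\eta\langle\Delta,\mathbf x_t\rangle_{\mathcal C'}+33\eta|\mathbf x_t|_{\mathcal C'}^2\big(1-2\sigma(p_t)\big).\tag{1}$$
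The second term deliberately overreacts to the pending gradients. The third pushes the margin toward zero in proportion to the variance.

In a wide round, let $\bar y_t=\mathrm{sign}(p_t)$, with $\mathrm{sign}(0)=1$, and compute
$$\hat\delta_t=\frac1n\sum_{\mathbf w\in\mathcal C}\sigma(-\bar y_t\mathbf w^\top\mathbf x_t)^{2\eta}.$$
Give the label $-\bar y_t$ probability $q_t$, where
$$q_t=\begin{cases}\min\{\tfrac12,(e^{2\gamma}\hat\delta_t)^{1/(2\eta)}\}&\hat\delta_t\ge1/N,\\ 1/T&\hat\delta_t<1/N,\end{cases}\qquad z_t=\bar y_t\ln\frac{1-q_t}{q_t}.\tag{2}$$

#### 3.2.2 How to Update

Suppose that $y_t$ is queried. In a narrow round, let $g_t=\sigma(p_t)-\mathbb I(y_t=1)$ be the derivative of the loss at $p_t$, and add $g_t\mathbf x_t$ to $\Delta$. The remainder of the loss and its typical size are
$$D_t(z)=\ell(z,y_t)-\ell(p_t,y_t)-g_t(z-p_t),\qquad I_t=\max_\pm D_t(p_t\pm s_t/40).$$
Set $f_t(\mathbf w)=D_t(\mathbf w^\top\mathbf x_t)$. In a wide round, leave $\Delta$ unchanged and set $f_t(\mathbf w)=\ell(\mathbf w^\top\mathbf x_t,y_t)$.

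The function $f_t$ is convex and nonnegative. It is retained with probability $\pi_t=\min\{1,\pi_t^\circ+T^{-2}\}$, where
$$\pi_t^\circ=\begin{cases}\eta I_t&\text{narrow},\\ 1&\text{wide},\ y_t\ne\bar y_t,\\ 4\eta Nq_t/\gamma&\text{wide},\ y_t=\bar y_t,\ \hat\delta_t\ge1/N,\\ 0&\text{wide},\ y_t=\bar y_t,\ \hat\delta_t<1/N.\end{cases}\tag{3}$$

#### 3.2.3 When to Query

Let $U_1,\dots,U_T$ be independent and uniform on $[0,1]$. A query rule is *admissible* if $Z_t=\mathbb I(U_t\le\varphi_t)$, where $\varphi_t$ depends only on $t$, $\mathbf x_t$, and the current $\eta,\boldsymbol\mu,\mathcal C$. Querying every label is admissible. So is the following analogue of the SOAL rule:
$$\varphi_t=\frac{2\ln2}{2\ln2+\rho_t},\qquad \rho_t=\begin{cases}\max\{0,|p_t|-s_t/40\}&\text{narrow},\\|z_t|&\text{wide}.\end{cases}\tag{4}$$

**Algorithm 1** LOAL: Log-concave Online Active Learning.

```
Initialize: η = η0, F = 0, Δ = 0; draw (μ, C, C').
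for t = 1, ..., T do
  if η < 1/T then predict z_t = 0 and go to the next round;
  Receive x_t and predict z_t by (1) or (2);
  if Z_t = 1 then
    Query y_t; in a narrow round, set Δ = Δ + g_t x_t;
    Draw H_t ~ Bernoulli(π_t) and set h_t = H_t f_t / π_t;
    if H_t = 1 or η |Δ|_{C'} ≥ τ then            (refresh)
      F(w) = F(w) + Δ·w + h_t(w);  Δ = 0;
      if this is the K-th refresh at this η then F = 0, η = η/2;
      Draw a new (μ, C, C');
    end if
  end if
end for
```

Once $\eta<1/T$, labels are no longer used. In the analysis of rule (4) we put $\rho_t=0$ on those rounds.

### 3.3 Theoretical Analysis

Let $\mathrm{nnz}(\mathbf x)$ be the number of nonzero coordinates of $\mathbf x$.

**Theorem 1.** *For every sequence, every admissible query rule and every $\mathbf u\in W$, LOAL satisfies*
$$\mathbb E\sum_{t=1}^TZ_t\big[\ell(z_t,y_t)-\ell(\mathbf u^\top\mathbf x_t,y_t)\big]\le R,$$
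*where*
$$R=\frac{4dL}{\eta_0}+O(1)=O\Big(dL\min\Big\{B,\frac{\ln T}{\ln N}\Big\}\Big).$$
*On every run it makes $O(NdL^2)$ refreshes, which take $\mathrm{poly}(N,d,L)$ time in total. The remaining work in round $t$ is $O(NL^5(1+\mathrm{nnz}(\mathbf x_t)))$. It stores $O(Nd^2L^5)$ numbers between rounds.*

**Theorem 2.** *Let $d\ge3$, $T\ge2$, $S\ge1$, and*
$$B'=\frac{B}{2\sqrt d\ln T},\qquad k=\Big\lfloor\frac{\ln B'}{2\ln(4S)}\Big\rfloor,\qquad M=k\lfloor d/3\rfloor.$$
*Suppose $1\le M\le T$. For every $S$-bit learner, even one that sees all labels, there is a sequence on which the expected regret is at least*
$$\frac M{32}\ln\frac{2T}M-1.$$
*The sequence has at most $M$ positive labels, and some $\mathbf u\in W$ satisfies $y_t\mathbf u^\top\mathbf x_t\ge\ln T$ for all $t$.*

Together these give the main result.

**Theorem 3.** *For every $c>0$ there is $C_c$ such that the following holds. If $d\ge3$, $B\ge dT^c$ and $C_c(d\ln B)^4\le S\le T$, then the minimax expected regret of $S$-bit learners is*
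$$\Theta\Big(d\ln B\cdot\frac{\ln T}{\ln S}\Big),$$
*with constants depending only on $c$.*

**Remark:** Fix $d\ge3$ and take $B=T$. The regret is $\Theta(\ln T)$ with unlimited memory, and $\Theta(\ln^2T/\ln\ln T)$ with a sufficiently large polylogarithmic memory. Attaining $O(\ln T)$ requires $T^{\Omega(1)}$ bits, and $T^\varepsilon$ bits suffice for every fixed $\varepsilon>0$.

**Corollary 1.** *With query rule (4), for every $\mathbf u\in W$,*
$$\mathbb E\sum_{t=1}^T\mathbb I(y_tz_t\le0)\le\frac1{\ln2}\Big(\mathbb E\sum_{t=1}^TZ_t\,\ell(\mathbf u^\top\mathbf x_t,y_t)+R\Big)+1.$$

**Remark:** As in Theorem 1 of [1], the comparator is charged only on rounds with $Z_t=1$, here in logistic rather than hinge loss. The additive term is logarithmic in $B$ and does not depend on the learner's trajectory. As in [1], no bound on the number of queries is claimed.

## 4 Cost-sensitive Online Classification

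For imbalanced streams, [1] considers the cost $\theta F_n+F_p$, where $F_n$ and $F_p$ count false negatives and false positives. The same trade-off governs this objective. Run LOAL with all labels queried, and predict $+1$ exactly when $\sigma(z_t)\ge\theta^{-1/2}$.

**Corollary 2.** *For $\theta\ge2$ and every $\mathbf u\in W$, this rule satisfies*
$$\mathbb E[\theta F_n+F_p]\le\frac{2\theta}{\ln\theta}\Big(\sum_t\ell(\mathbf u^\top\mathbf x_t,y_t)+R\Big).$$
*Assume also the conditions of Theorem 3, $B\ge(4S)^4$, and $T^c\le\theta\le\sqrt T$. Over sequences for which some $\mathbf u\in W$ has $y_t\mathbf u^\top\mathbf x_t\ge\ln T$ for all $t$, the minimax expected cost of $S$-bit learners is $\Theta(\theta d\ln B/\ln S)$.*

## 5 Comparison of Efficiency

Table 1 compares proved guarantees. We report no experiments.

TABLE 1: Orders of regret and cost. Time and memory omit logarithmic factors and projection costs. LOAL also pays $\mathrm{poly}(N,d,L)$ over the whole stream.

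| Algorithm | Regret | Time per round | Memory |
|---|---|---|---|
| ONS [2] | $de^B\ln T$ | $d^2$ | $d^2$ |
| AIOLI [6] | $dBL$ | $d^2$ | $d^2$ |
| Bayes [4], [5] | $dL$ | polynomial in $T$ | $dT$ |
| LOAL, $N=4$ | $dL\min\{B,\ln T\}$ | $\mathrm{nnz}(\mathbf x_t)$ | $d^2$ |
| LOAL, $N\approx T^\varepsilon$ | $dL/\varepsilon$ | $T^\varepsilon\,\mathrm{nnz}(\mathbf x_t)$ | $T^\varepsilon d^2$ |

The constants and the additive polynomial for LOAL are large, so its time advantage is asymptotic. Its regret bound holds in expectation on fixed sequences, whereas the deterministic guarantees of ONS and AIOLI also cover adaptive adversaries.

## 6 Conclusion

We determined the regret of memory-bounded online logistic prediction when the comparator norm is at least polynomial in the horizon. A polylogarithmic summary necessarily loses almost a logarithmic factor. Sampling examples by margin and posterior spread loses no more than necessary, and it permits almost linear running time on long streams. The exact trade-off for $B=T^{o(1)}$, the case of adaptive adversaries, and a practical replacement for log-concave sampling remain open.

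## Appendix A: Proof of Theorem 1

We first assume that samples from $\nu$ are exact, and we condition on $U_1,\dots,U_T$. An *epoch* is a maximal run of rounds using one draw. A *phase* is a maximal run using one value $\eta\ge1/T$. Within an epoch, let $\boldsymbol\mu^*$ and $\Sigma$ be the mean and covariance of $\nu$, and define
$$\|\mathbf a\|_\Sigma=\sqrt{\mathbf a^\top\Sigma\mathbf a},\qquad \mathrm{mix}(h)=-\frac1{2\eta}\ln\mathbb E_\nu e^{-2\eta h}.$$

We use the following facts from [23, Section 5]. Marginals of log-concave distributions are log-concave. A real log-concave variable $V$ with mean 0 and variance 1 has density at most 1, and satisfies $\Pr(V\ge0)\ge1/e$ and $\Pr(|V|>r)\le e^{1-r}$. Consequently,
$$\Pr(\pm V\ge\tfrac1{10})\ge\tfrac14,\qquad \ln\mathbb Ee^{\lambda V}\le4\lambda^2\quad(|\lambda|\le\tfrac12).\tag{5}$$
The second bound follows by expanding the exponential and using $\mathbb E|V|^j\le e\,j!$.

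For each $t$ from the start of an epoch to $T$, let $\Delta_t$ be the value that $\Delta$ would have after round $t$ if no further refresh occurred. Its initial value is zero. Let $\delta_t=\mathbb E_\nu\,\sigma(-\bar y_t\mathbf w^\top\mathbf x_t)^{2\eta}$. Call the epoch *good* if the following hold for all these $t$:

- (a) $\|\boldsymbol\mu-\boldsymbol\mu^*\|_{\Sigma^{-1}}\le\beta$.
- (b) Each of $|\mathbf x_t|_{\mathcal C}$, $|\mathbf x_t|_{\mathcal C'}$ and $|\Delta_t|_{\mathcal C'}$ is within a factor 2 of the corresponding $\Sigma$-norm.
- (c) If $\hat\delta_t\ge1/N$, then $e^{-\gamma}\delta_t\le\hat\delta_t\le e^\gamma\delta_t$. Otherwise $\delta_t\le2/N$.

**Lemma 1.** *Given the history before its draw, an epoch is good with probability at least $1-(BT)^{-4}$.*

*Proof.* Each coordinate of $\Sigma^{-1/2}(\boldsymbol\mu-\boldsymbol\mu^*)$ is an average of independent standardized log-concave variables. Truncate them at $C_0^{1/8}L$. By the tail bound, both the probability of any truncation and the change in the first two moments are at most any prescribed inverse power of $BT$, if $C_0$ is large. Hoeffding's inequality then bounds each coordinate by $\beta/\sqrt d$, which gives (a).

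For a fixed $\mathbf a\ne0$, the same argument shows that the committee average of $((\mathbf w-\boldsymbol\mu^*)^\top\mathbf a)^2/\|\mathbf a\|_\Sigma^2$ lies in $[\frac12,2]$. By (a), centering at $\boldsymbol\mu$ changes its square root by at most $\beta$. The vectors $\mathbf x_t$ are fixed. The vectors $\Delta_t$ are determined by $\boldsymbol\mu$ and $\mathcal C$, so they are independent of $\mathcal C'$. This gives (b).

Given $\boldsymbol\mu$, each $\hat\delta_t$ averages $n$ independent variables in $[0,1]$. Multiplicative Chernoff bounds give $e^{-\gamma}\delta_t\le\hat\delta_t\le e^\gamma\delta_t$ when $\delta_t\ge1/(2N)$, and $\hat\delta_t<1/N$ otherwise. This gives (c). A union bound over the $O(T)$ events finishes the proof. □

In a good epoch, (a), (b) and (5) imply
$$\Pr_\nu(\mathbf w^\top\mathbf x_t\ge p_t+s_t/40)\ge\tfrac14,\qquad \Pr_\nu(\mathbf w^\top\mathbf x_t\le p_t-s_t/40)\ge\tfrac14.\tag{6}$$
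Put $c_t=\ell(p_t,y_t)$ in narrow rounds and $c_t=0$ in wide rounds.

**Lemma 2.** *In every queried round of a good epoch,*
$$\ell(z_t,y_t)+33\eta\big(|\Delta_t|_{\mathcal C'}^2-|\Delta_{t-1}|_{\mathcal C'}^2\big)+\frac{2\beta\pi_t}\eta\le c_t+\pi_t\,\mathrm{mix}(f_t/\pi_t)+\frac3T.$$

*Proof.* We drop the subscript $t$ where possible. Since $\eta\ge1/T$, we have $2\beta\pi/\eta\le2\beta\pi^\circ/\eta+1/T$. The inequalities $-\ln r\ge1-r$ and $1-e^{-2r}\ge\frac45\min\{r,1\}$ give
$$\pi\,\mathrm{mix}(f/\pi)\ge\tfrac25\,\mathbb E_\nu\min\{f,\pi/\eta\}.\tag{7}$$

*Narrow rounds.* Let $a=\sigma(p)(1-\sigma(p))$. For either label, $g(1-2\sigma(p))=a-g^2$. Substituting (1) into $\ell(z,y)=c_t+g(z-p)+D(z)$ yields
$$\ell(z,y)+33\eta\big(|\Delta_t|_{\mathcal C'}^2-|\Delta_{t-1}|_{\mathcal C'}^2\big)=c_t+D(z)+33\eta a|\mathbf x|_{\mathcal C'}^2.\tag{8}$$
We have $\eta|\Delta_{t-1}|_{\mathcal C'}<\tau$, $\eta s\le\tau$ and $|\mathbf x|_{\mathcal C'}\le4s$. Hence
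$$|z-p|\le792\,\tau s\le s/40.\tag{9}$$
Since $D$ is convex and $D(p)=0$, it follows that $D(z)\le31680\,\tau I$.

Next, $D''(p+r)\ge ae^{-|r|}$. For $r\ge0$ this gives
$$D(p+r)\ge a(e^{-r}-1+r)\ge\tfrac a3\min\{r,r^2\},$$
so $I\ge a\min\{s,s^2\}/4800$. As $\eta\le\tau$ and $\eta s\le\tau$,
$$33\eta a|\mathbf x|_{\mathcal C'}^2\le528\,\tau a\min\{s,s^2\}\le2534400\,\tau I.$$
The last two terms of (8) therefore sum to at most $I/20$. Also $2\beta\pi^\circ/\eta=2\beta I\le I/20$.

Finally, $D$ is 1-Lipschitz, so $\eta I\le1$ and $\pi\ge\eta I$. By (6), $f\ge I$ with probability at least $1/4$. Thus the right side of (7) is at least $I/10$, as required.

*Wide rounds with $\hat\delta<1/N$.* In wide rounds $\Delta$ is unchanged. If $y=\bar y$, the loss is at most $2/T$ and $\pi^\circ=0$, so the claim holds.

Suppose $y\ne\bar y$. Since $s\le2B$, a wide round requires $\eta_0>\tau/(2B)$, and hence $\eta\le\ln N/(8\ln T)$. Here $\pi=1$ and $\delta\le2/N\le N^{-1/2}$, so
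$$\mathrm{mix}(f)=\frac{\ln(1/\delta)}{2\eta}\ge\frac{\ln N}{4\eta}\ge\ln T+\frac{2\beta}\eta.$$
The learner's loss is $\ln T$, so the claim holds again.

*Wide rounds with $\hat\delta\ge1/N$.* By symmetry assume $\bar y=-1$ and $p\le0$. Put $Y=\sigma(\mathbf w^\top\mathbf x)^{2\eta}$ and $Y_0=\sigma(p)^{2\eta}$, so that $\mathbb E_\nu Y=\delta$. The slope of $\ln\sigma$ is at least $1/2$ on the negative axis, and $\eta s>\tau$. By (6), each of the events
$$Y\ge Y_0\qquad\text{and}\qquad Y\le Y_0e^{-\tau/40}$$
has probability at least $1/4$.

If $\delta\le Y_0e^{-\tau/80}$, then $|Y-\delta|\ge\tau\delta/100$ on the first event. Otherwise the same bound holds on the second. Therefore $\mathbb E(Y-\delta)_+=\frac12\mathbb E|Y-\delta|\ge12\gamma\delta$. For $A=\{Y\ge e^{4\gamma}\delta\}$ we get
$$\mathbb E[Y\mathbb I_A]\ge\mathbb E(Y-e^{4\gamma}\delta)_+\ge7\gamma\delta.\tag{10}$$
In particular $A$ is nonempty, so $e^{4\gamma}\delta\le1$. By (c), $(e^{2\gamma}\hat\delta)^{1/(2\eta)}\le e^{-\gamma/(2\eta)}\le1/2$. The cap in (2) is thus inactive, and
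$$(e^\gamma\delta)^{1/(2\eta)}\le q\le(e^{3\gamma}\delta)^{1/(2\eta)}.$$

If $y\ne\bar y$, then $\pi=1$ and the loss is $\ln(1/q)\le\mathrm{mix}(f)-\gamma/(2\eta)$. This suffices because $2\beta\le\gamma/2$.

If $y=\bar y$, then the loss is at most $2q$, and $2\beta\pi^\circ/\eta=4\tau^2q/\gamma\le q$. On $A$ we have $Y/(e^{3\gamma}\delta)\ge e^\gamma$. Using $\eta\le\gamma^2$,
$$f\ge Y^{1/(2\eta)}\ge q\Big(\frac Y{e^{3\gamma}\delta}\Big)^{1/(2\eta)}\ge\frac{qY}\delta\,e^{\gamma/(2\eta)-4\gamma}\ge\frac{2qY}{\gamma\delta}.$$
The last quantity is at most 1 by the same chain. It is also at most $4Nq/\gamma$, since $\delta\ge1/(2N)$. Hence it is at most $\pi/\eta$. By (7) and (10), $\pi\,\mathrm{mix}(f/\pi)\ge\frac25\cdot14q\ge3q$. □

For each queried round define the convex surrogate
$$\tilde\ell_t(\mathbf w)=\begin{cases}c_t+g_t(\mathbf w-\boldsymbol\mu)^\top\mathbf x_t+h_t(\mathbf w)&\text{narrow},\\ h_t(\mathbf w)&\text{wide}.\end{cases}$$
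Its expectation over $H_t$ is exactly $\ell(\mathbf w^\top\mathbf x_t,y_t)$. At the start of an epoch, $F$ differs by a constant from the sum $G$ of the earlier surrogates in the phase. Define
$$\Psi(G)=-\frac1\eta\ln\mathbb E_{\mathbf w\sim\mathrm{Unif}(W)}e^{-\eta G(\mathbf w)}.$$
In the rest of this appendix, sums run over queried rounds.

**Lemma 3.** *Let $E$ be a good epoch, and let $\Delta$ be its final accumulated vector. Then*
$$\Psi\Big(G+\sum_{t\in E}\tilde\ell_t\Big)-\Psi(G)\ge\sum_{t\in E}\big(c_t+\mathrm{mix}(h_t)\big)-32\eta|\Delta|_{\mathcal C'}^2-\frac\beta\eta.$$

*Proof.* The left side equals $-\frac1\eta\ln\mathbb E_\nu\exp(-\eta\sum_{t\in E}\tilde\ell_t)$. At most one $h_t$ in the epoch is nonzero. By Cauchy–Schwarz, the left side is therefore at least
$$\sum_{t\in E}\big(c_t+\mathrm{mix}(h_t)\big)+\mathrm{mix}\big(\Delta^\top(\mathbf w-\boldsymbol\mu)\big).$$
By (b), $\eta\|\Delta\|_\Sigma\le2\tau$ before the last narrow update, and that update adds at most $2\tau$. So $\eta\|\Delta\|_\Sigma\le4\tau$. Now (a), (5) and (b) give
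$$\mathrm{mix}\big(\Delta^\top(\mathbf w-\boldsymbol\mu)\big)\ge-\beta\|\Delta\|_\Sigma-8\eta\|\Delta\|_\Sigma^2\ge-\frac\beta\eta-32\eta|\Delta|_{\mathcal C'}^2.\qquad\square$$

We now prove Theorem 1.

*Proof.* The variables
$$\xi_t=\pi_t\,\mathrm{mix}(f_t/\pi_t)-\mathrm{mix}(h_t)+\frac{2\beta}\eta(H_t-\pi_t)$$
have conditional mean zero, whether or not the epoch is good. Suppose first that every epoch is good. Summing Lemma 2 over an epoch and applying Lemma 3 gives
$$\begin{aligned}\sum_{t\in E}\Big(\ell(z_t,y_t)-\xi_t-\frac3T\Big)\le{}&\Psi\Big(G+\sum_{t\in E}\tilde\ell_t\Big)-\Psi(G)\\&+\frac\beta\eta-\eta|\Delta|_{\mathcal C'}^2-\frac{2\beta}\eta\sum_{t\in E}H_t.\end{aligned}\tag{11}$$
If the epoch ends in a refresh, then either some $H_t=1$ or $\eta|\Delta|_{\mathcal C'}^2\ge\tau^2/\eta\ge2\beta/\eta$. The second line of (11) is then at most $-\beta/\eta$. For an unfinished final epoch it is at most $\beta/\eta$.

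The sum $G$ of all surrogates in a phase is $2T^3$-Lipschitz. Let $\alpha=(BT)^{-3}$. The set $(1-\alpha)\mathbf u+\alpha W$ occupies a fraction $\alpha^d$ of $W$, and $G\le G(\mathbf u)+1$ on it. Thus $\Psi(G)\le G(\mathbf u)+1+3dL/\eta$. Since $\Psi(0)=0$, summing (11) over a phase with $m$ refreshes gives
$$\sum_t\Big(\ell(z_t,y_t)-\tilde\ell_t(\mathbf u)-\xi_t-\frac3T\Big)\le\frac{4dL-m\beta}\eta.\tag{12}$$

A completed phase has $m\beta/\eta\ge8dL/\eta$. This cancels the term $4dL/(\eta/2)$ of the next phase. If instead $\eta/2<1/T$, it covers the learner's entire remaining loss, which is at most $T\ln2$. Only $4dL/\eta_0$ is left. The case $\eta_0<1/T$ is immediate.

It remains to account for bad epochs. On every run, $|z_t|\le2B^2+T\ln T$ and $\|\Delta\|\le T$. So Lemmas 2 and 3 can fail by at most $O(B^2T^2)$ per round. By Lemma 1, a bad epoch occurs with probability at most $(BT)^{-3}$, and such epochs contribute $O(1)$ in expectation. Taking expectations removes the $\xi_t$ and replaces $\tilde\ell_t(\mathbf u)$ by the true loss. This proves the regret bound.

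*Resources.* There are at most $1+\log_2T$ phases, each with at most $K$ refreshes. Up to a constant,
$$F(\mathbf w)=\mathbf b^\top\mathbf w+\sum_i\omega_i\ln\big(1+e^{\mathbf w^\top\mathbf x_{t_i}}\big),\tag{13}$$
with at most $K$ terms, $1\le\omega_i\le T^2$ and $\|\mathbf b\|\le2T^3$. A round needs the inner products of $\mathbf x_t$ with $\boldsymbol\mu$ and with $2n$ committee members. The numbers $(\mathbf w-\boldsymbol\mu)^\top\Delta$, for $\mathbf w\in\mathcal C'$, are updated in $O(n)$ time. This gives the stated memory and work per round.

For the draws we use the rounding and hit-and-run algorithms of [24]. Given an evaluation oracle for a convex $\Lambda$-Lipschitz function $\phi$ on $W$, they return a point of $W$ whose law is within total variation $\zeta$ of the density proportional to $e^{-\phi}$. They use $\mathrm{poly}(d,\ln(2+B\Lambda),\ln(1/\zeta))$ evaluations and operations.

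Take $\zeta$ to be $(BT)^{-3}$ divided by the maximum number of samples. The resulting run can be coupled to agree with the exact run except with probability $(BT)^{-3}$. This changes the expected regret by $O(1)$, and all refreshes together cost $\mathrm{poly}(N,d,L)$. □

## Appendix B: Proof of Theorem 2

*Proof.* *One stage.* Let $\alpha=(4S)^{-2}$, and take $4S$ equally spaced unit vectors in the plane. Distinct ones have inner product at most $1-8\alpha$. Given a disc with center $\mathbf c$ and radius $r$, associate with each direction $\mathbf e$ the affine function
$$\phi_{\mathbf e}(\mathbf v)=\mathbf e^\top(\mathbf v-\mathbf c)-(1-3\alpha)r$$
and the subdisc with center $\mathbf c+(1-\alpha)r\mathbf e$ and radius $\alpha r$. On that subdisc,
$$\phi_{\mathbf e}\ge\alpha r,\qquad \phi_{\mathbf e'}\le-\alpha r\quad\text{for all }\mathbf e'\ne\mathbf e.\tag{14}$$

Index the directions as $\mathbf e_{i,j}$, with $1\le i\le2S$ and $j\in\{0,1\}$. At the start of a stage, draw fresh uniform bits $b_1,\dots,b_{2S}$. In each round, draw $i$ uniformly, and independently let the label be $+1$ with probability $\lambda=M/(2T)$. Present $\phi_{\mathbf e}$, where $\mathbf e=\mathbf e_{i,b_i}$ if the label is $-1$ and $\mathbf e=\mathbf e_{i,1-b_i}$ if it is $+1$. A positive label ends the stage, and the next stage uses the subdisc of that direction.

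*The sequence.* Use $\lfloor d/3\rfloor$ disjoint blocks of three coordinates. In each block in turn, run $k$ stages starting from the unit disc. Encode $\phi_{\mathbf e}$ in the current block as
$$\mathbf x=\tfrac12\big(\mathbf e,\ -\mathbf e^\top\mathbf c-(1-3\alpha)r\big).$$
This has norm at most 1, because $\|\mathbf c\|+r\le1$. If all $M$ stages finish before round $T$, repeat any one of the possible negative examples of the last stage.

In each block, pick $\mathbf v$ in the last subdisc. For an unfinished stage, use the subdisc of $\mathbf e_{1,1-b_1}$, and for an unused block take $\mathbf v=0$. Let $\mathbf u$ equal $(B/\sqrt d)(\mathbf v,1)$ on each block. Then $\mathbf u\in W$, and (14) gives
$$y_t\mathbf u^\top\mathbf x_t\ge\frac{B\alpha^k}{2\sqrt d}\ge\ln T.$$
The total loss of $\mathbf u$ is therefore at most 1.

*The learner's loss.* By Markov's inequality, each round $t$ belongs to one of the $M$ stages with probability at least $1/2$. Condition on the random tape, on earlier labels for which this holds, and on the examples of all completed stages. The bits of the current stage remain uniform.

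Let $\mathsf m$ be the learner's state before round $t$. It has at most $2^S$ values, so the conditional entropies, in bits, satisfy
$$\sum_{i=1}^{2S}\mathrm H(b_i\mid\mathsf m)\ge\mathrm H(b_1,\dots,b_{2S}\mid\mathsf m)\ge S.$$
Let $\epsilon_i=\min_j\Pr(b_i=j\mid\mathsf m)$. The binary entropy of $\epsilon$ is at most $2\sqrt\epsilon$. By Jensen's inequality, $\mathbb E\epsilon_i\ge1/16$, where the expectation is over $\mathsf m$ and the uniform index $i$.

Fix $\mathsf m$ and $i$. Let $q_j$ be the probability that the learner assigns to $+1$ when shown direction $\mathbf e_{i,j}$. Its expected loss is at least
$$\epsilon_i\sum_{j\in\{0,1\}}\Big[(1-\lambda)\ln\frac1{1-q_j}+\lambda\ln\frac1{q_j}\Big]\ge2\epsilon_i\,\lambda\ln\frac1\lambda.\tag{15}$$
Its total expected loss is thus at least $\frac T{16}\lambda\ln\frac1\lambda=\frac M{32}\ln\frac{2T}M$. The random sequence does not depend on the learner, so some fixed realization gives the claimed regret. □

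## Appendix C: Proofs of Theorem 3 and the Corollaries

*Proof of Theorem 3.* Choosing $C_c$ large makes $T$ large. The assumptions then give $L=O(\ln B)$, $B'\ge\sqrt B$, and $M\le d\ln B\le T^{1/4}$.

*Lower bound.* If $k\ge1$, then $M=\Omega(d\ln B/\ln S)$, and Theorem 2 applies. If $k=0$, then $\ln S=\Omega(\ln T)$, and it suffices to have the bound $\Omega(d\ln B)$ of [5]. For completeness, replace each stage of Appendix B by one line through the center of the disc, with a fair random label. Pass to a subdisc of radius $r/4$ at distance $r/4$ from the line, on the indicated side. This gives $\lfloor d/3\rfloor\lfloor\log_4B'\rfloor$ rounds, each with expected loss at least $\ln2$. Repeat the last example thereafter, so that the comparator loses at most 1 in total.

*Upper bound.* Run LOAL with all labels queried and $N=\lfloor\sqrt S\rfloor$. To obtain a finite state, make three roundings.

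1. Round each instance toward zero on a grid, with Euclidean error at most $1/(BT)$. Every comparator's total loss changes by at most 1.
2. In the update of $\Delta$, round $g_t$ toward zero to a multiple of $(BT)^{-2}$. Identity (8) and the surrogate on $W$ change by $O(1/T)$. The vector $\Delta$ can now be stored exactly.
3. After each refresh, round $\mathbf b$ and the $\omega_i$ in (13) so that the change in $F$ has absolute value and Lipschitz constant at most $1/T$ on $W$. Both $\Psi(G)$ and $G(\mathbf u)$ change by at most $1/T$.

These changes add $O(1)$ to the regret and leave $O(dK)$ numbers of $O(L)$ bits each. The samples need not be stored: the learner regenerates them from $F$, $\eta$, and the part of the random tape indexed by the time of the last refresh. The state therefore has $O(Nd^2L^2)\le S$ bits, and Theorem 1 gives the result. □

*Proof of Corollary 1.* By (9), $|z_t|\ge\rho_t$ in all rounds, except with probability $2(BT)^{-3}$. If $y_tz_t\le0$ and $|z_t|\ge\rho_t$, then $\ell(z_t,y_t)\ge\ln2+\rho_t/2$, so $\varphi_t\,\ell(z_t,y_t)\ge\ln2$. The coin $U_t$ is independent of $z_t$ and $\varphi_t$. Taking expectations, summing, and applying Theorem 1 proves the claim. □

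*Proof of Corollary 2.* A false negative has logistic loss at least $\frac12\ln\theta$. A false positive has loss at least $\theta^{-1/2}\ge(\ln\theta)/(2\theta)$. So the cost of each round is at most $2\theta/\ln\theta$ times its loss. This proves the first claim and, with Theorem 3, the minimax upper bound.

For the lower bound, $B\ge(4S)^4$ ensures $k\ge1$, and $\theta\le\sqrt T$ ensures $\lambda\theta\le1/2$. Use the sequence of Appendix B. Each bracket in (15) is replaced by a cost of at least $\min\{1-\lambda,\lambda\theta\}=\lambda\theta$. The expected total cost is therefore at least $\theta M/32=\Omega(\theta d\ln B/\ln S)$. □
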